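# Strongly accessible systems in $\mathbb R^3$ with the symmetries of a conic null-form can have arbitrarily many moduli

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmoderer and Respondek characterised the elliptic, hyperbolic, and parabolic null-forms by their symmetry algebras, under a transversality condition. We study what remains of this characterisation when transversality is replaced by the strong accessibility rank condition. The elliptic algebra still forces the system to be the Dubins car. For analytic systems with analytic symmetries, we classify all germs with the other two algebras. The hyperbolic algebra gives one infinite sequence of new normal forms. The parabolic algebra gives polynomial normal forms, without equilibria, that carry arbitrarily many real moduli. In the smooth category, each of these two algebras is the full symmetry algebra of a family with functional moduli whose members are nowhere equivalent to a null-form. If accessibility is dropped too, then the elliptic algebra also allows arbitrarily many moduli.

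## 1. Introduction

The null-forms of conic systems [2] are
$$
\Sigma_E:\begin{cases}\dot x=\cos w\\ \dot y=\sin w\\ \dot w=u\end{cases}\qquad
\Sigma_H:\begin{cases}\dot x=\cosh w\\ \dot y=\sinh w\\ \dot w=u\end{cases}\qquad
\Sigma_P:\begin{cases}\dot x=w^2\\ \dot y=w\\ \dot w=u.\end{cases}
$$
For $Q\in\{E,H,P\}$, the symmetry algebra $\mathfrak L_Q$ of $\Sigma_Q$ has dimension three and contains a two-dimensional abelian ideal $I$. In [1], Schmoderer and Respondek consider systems whose symmetry algebra is isomorphic to $\mathfrak L_Q$ and which satisfy
$$
I(\xi_0)\oplus\mathcal G(\xi_0)=T_{\xi_0}\mathbb R^3, \tag{T}
$$
where $\mathcal G$ is the control distribution. For $Q=E,H$, they prove that such a system is locally feedback equivalent to $\Sigma_Q$. For $Q=P$, under a finite-order condition satisfied by analytic systems, they obtain the forms
$$
\Sigma_P^1:\ (\dot x,\dot y)=((1+w)^2,1+w),\qquad \Sigma_P^{0,k}:\ (\dot x,\dot y)=(w^{2k},w^k),\quad k\ge1.
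$$
None of these forms contains a continuous parameter.

We ask how far (T) can be weakened. All the above forms satisfy the strong accessibility rank condition, which is thus a natural weaker hypothesis. Under it, the three algebras behave differently.

| Algebra | Analytic system and symmetries | Smooth system and symmetries |
|---|---|---|
| $\mathfrak L_E$ | one class | one class |
| $\mathfrak L_H$ | countably many classes | functional moduli |
| $\mathfrak L_P$ | arbitrarily many real moduli | functional moduli |

The elliptic row and the analytic column are complete classifications. The other two entries are lower bounds.

The closest later work is [3], which gives normal forms for trivial systems with an almost abelian algebra of symmetries. A trivial system has two commuting symmetries transversal to $\mathcal G$, and our new forms have no such pair. The classifications of control-affine systems in [4, 5] concern regular points, whereas ours includes points where the symmetry algebra ceases to be transitive. Its analogue for analytic affine connections on surfaces is due to Dumitrescu and Guillot [6]. The idea of obtaining singular symmetric models by blowing up a homogeneous one is also known in CR geometry [7]. Here we attach to a null-form a surface at infinity, which trajectories cross in finite time.

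### 1.1. Outline of the paper

The next subsection fixes the notation. In Section 2 we introduce the new normal forms, compute their symmetries, and prove the classification (Theorem 1). We then show that neither analyticity (Theorem 2) nor accessibility (Proposition 1) can be removed from it. Finally, we trace the difference between the three algebras to an arithmetic condition (Proposition 2).

### 1.2. Preliminaries

**Control-affine systems.** We consider germs at $0\in\mathbb R^3$ of smooth systems $\Sigma:\dot\xi=f(\xi)+g(\xi)u$ with scalar control and $g(0)\ne0$. We put $\mathcal G=\operatorname{span}\{g\}$. A feedback equivalence is a local diffeomorphism mapping one affine distribution $f+\mathcal G$ to the other. Every such system can be written as
$$
\dot z=F(z,w),\qquad \dot w=u,\qquad z\in\mathbb R^2 ,
$$
with $g=\partial_w$ and $f=F$. We write $Fh$ for the derivative of a function $h$ along $F$.

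Let $\mathfrak L_0$ be the ideal generated by $g$ in the Lie algebra generated by $f$ and $g$. We call $\Sigma$ *strongly accessible* if $\dim\mathfrak L_0(0)=3$. This condition is open and feedback invariant.

**Infinitesimal symmetries.** A vector field $v$ is a symmetry if $[v,f]$ and $[v,g]$ take values in $\mathcal G$. Equivalently, $v=V+\eta\,\partial_w$, where $V$ is a vector field on the $z$-plane and
$$
[V,F]+\eta F_w=0. \tag{1}
$$
It follows that
$$
v(Fh)=F(Vh)\qquad\text{for every function } h(z). \tag{2}
$$
The *symmetry algebra* consists of all germs of smooth symmetries.

For an invertible real $2\times2$ matrix $\Lambda$, let $\mathfrak L_\Lambda$ be the Lie algebra with basis $v_1,v_2,v_3$ and relations
$$
[v_1,v_2]=0,\qquad [v_j,v_3]=\Lambda_{1j}v_1+\Lambda_{2j}v_2,\quad j=1,2.
$$
Its derived algebra is $I=\langle v_1,v_2\rangle$. The rotation by $\pi/2$ gives $\mathfrak L_E$. The matrix $\operatorname{diag}(\lambda,1)$ gives $\mathfrak L_H$ for $\lambda=-1$ and $\mathfrak L_P$ for $\lambda=2$. In these two cases the null-form can be written as $\dot x=q^\lambda$, $\dot y=q$, $\dot q=u$.

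We say that $\Sigma$ *admits* $\mathfrak L_\Lambda$ if its symmetry algebra has a subalgebra isomorphic to $\mathfrak L_\Lambda$. It admits $\mathfrak L_\Lambda$ *analytically* if both the system and that subalgebra are analytic. We will use [1, Lemma 1], whose proof is local: the symmetries of $\Sigma_Q$ on any connected open set are exactly the elements of $\mathfrak L_Q$.

**Developing functions.** Suppose that $\Sigma$ admits $\mathfrak L_\Lambda$, and set $\delta=\det(V_1,V_2)$. Condition (T) means $\delta(0)\neq0$. Where $\delta\neq0$, define $\mathbf x=(x,y)$ and $\mathbf p=(p,q)$ by
$$
V_3=(\Lambda\mathbf x)_1V_1+(\Lambda\mathbf x)_2V_2,\qquad F=pV_1+qV_2 .
$$
The commutation relations say that $dx,dy$ is the coframe dual to $V_1,V_2$. Together with (2), this gives
$$
dx\wedge dy=\frac{dz_1\wedge dz_2}{\delta},\qquad \mathbf p=F\mathbf x,\qquad v_1\mathbf p=v_2\mathbf p=0,\qquad v_3\mathbf p=\Lambda\mathbf p. \tag{3}
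$$
In particular, $v_1,v_2,v_3$ form a frame wherever $\delta\ne0$ and $\mathbf p\neq0$. Another basis of the same algebra, satisfying the same relations, gives
$$
\tilde{\mathbf x}=M(\mathbf x+\mathbf c),\qquad \tilde{\mathbf p}=M\mathbf p, \tag{4}
$$
where $M$ and $\mathbf c$ are constant and $M\Lambda M^{-1}$ is a multiple of $\Lambda$.

## 2. Main results

For integers $1\le m\le k$ and $a\in\mathbb R^m$, consider the germs at the origin of
$$
\Sigma_H^{\infty,k}:\begin{cases}\dot r=s^{k+1}e^{-w}\\ \dot s=e^{w}\\ \dot w=u\end{cases}
\qquad\text{and}\qquad
\Sigma_P^{\infty,k,m}(a):\begin{cases}\dot r=-k\rho\chi\\ \dot s=\rho(2-\rho)\\ \dot w=u,\end{cases}
$$
where
$$
\chi=a_1+a_2s+\dots+a_ms^{m-1}+s^{m-1}w,\qquad \rho=2+\tfrac1k+s\chi .
$$
In both systems $\dot s\ne0$ near the origin, so there are no equilibria there.

**Lemma 1** (Symmetries of the new forms). *The germs $\Sigma_H^{\infty,k}$ and $\Sigma_P^{\infty,k,m}(a)$ are strongly accessible. All their symmetries are analytic, and their symmetry algebras are isomorphic to $\mathfrak L_H$ and $\mathfrak L_P$, respectively. The function $\delta$ vanishes at the origin to order $k+1$ and $3k+2$, respectively.*

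*Proof.* In the two cases, put
$$
(x,y,q)=\left(r,\,-\tfrac1k s^{-k},\,s^{-k-1}e^w\right),\qquad
(x,y,q)=\left(e^{2r}s^{-2k-1},\,e^rs^{-k},\,\rho e^rs^{-k-1}\right).
$$
At points near the origin with $s\ne0$, these are local coordinates in which $\dot x=q^\lambda$ and $\dot y=q$. The symmetries $\partial_x$, $\partial_y$, $\lambda x\partial_x+y\partial_y+q\partial_q$ become, in the hyperbolic case,
$$
v_1=\partial_r,\qquad v_2=s^{k+1}\partial_s+(k+1)s^k\partial_w,\qquad v_3=-r\partial_r-\tfrac1k(s\partial_s+\partial_w).
$$
In the parabolic case they become
$$
\begin{aligned}
v_1&=-e^{-2r}\left(s^{2k+1}(k\partial_r+s\partial_s)+s^{2k+1-m}(\rho-s\rho_s)\partial_w\right),\\
v_2&=e^{-r}\left(s^{k}((2k+1)\partial_r+2s\partial_s)+s^{k-m}(\rho-2s\rho_s)\partial_w\right),\qquad v_3=\partial_r .
\end{aligned}
$$
These fields are analytic on $\mathbb R^3$, hence are symmetries everywhere. We find $\delta=s^{k+1}$ and $\delta=e^{-3r}s^{3k+2}$, respectively.

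Let $v$ be a smooth symmetry on a small ball. On each half-ball $\pm s>0$ it is a constant combination of the $v_i$. The two combinations are analytic and have the same Taylor series at $0$, so they coincide.

Finally, for an analytic system the rank of $\mathfrak L_0$ is constant along integral curves of $f$. The curve through the origin enters $\{s\neq0\}$, where the rank is three. ∎

We can now state the classification.

**Theorem 1** (Classification without transversality). *Let $\Sigma$ be a strongly accessible germ.*

*(i) $\Sigma$ admits $\mathfrak L_E$ if and only if it is feedback equivalent to $\Sigma_E$.*

*(ii) $\Sigma$ admits $\mathfrak L_H$ analytically if and only if it is analytically feedback equivalent to $\Sigma_H$ or to some $\Sigma_H^{\infty,k}$.*

*(iii) $\Sigma$ admits $\mathfrak L_P$ analytically if and only if it is analytically feedback equivalent to $\Sigma_P^1$, to some $\Sigma_P^{0,k}$, or to some $\Sigma_P^{\infty,k,m}(a)$, where $a_k=0$ if $m=k$.*

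*The listed germs are pairwise non-equivalent, even under smooth feedback. In particular, the family $\Sigma_P^{\infty,k,m}$ has exactly $\min(m,k-1)$ real moduli.*

**Remark 1.** The first modulus appears for $k=2$ and $m=1$. The germs of the single system
$$
\dot r=-w(5+2sw),\qquad \dot s=-\left(\tfrac52+sw\right)\left(\tfrac12+sw\right),\qquad \dot w=u
$$
at the points $(0,0,a)$ are pairwise non-equivalent, and all have symmetry algebra $\mathfrak L_P$. The fields $g,\operatorname{ad}_fg,\operatorname{ad}_f^2g$ are independent at these points. So even this stronger rank condition cannot replace (T).

The proof uses the following consequences of accessibility.

**Lemma 2.** *Let $\dim\mathfrak L_0=3$ on a box $B\times J\subset\mathbb R^2\times\mathbb R$ around the origin.*

*(a) If $h=h(z)$ and $Fh$ is constant on an open set, then $dh=0$ there.*

*(b) A symmetry with $V\equiv0$ is zero. If two symmetries $v_1,v_2$ commute, and $V_2=hV_1$ on an open set where $V_1\ne0$, then $h$ is locally constant.*

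*(c) If $\Sigma$ is analytic, then $F(0,w)\not\equiv0$, and no irreducible $\sigma\in\mathbb C\{z\}$ divides $F\sigma$ in $\mathbb C\{z,w\}$.*

*Proof.* (a) Since $fh$ is constant and $gh=0$, every element of $\mathfrak L_0$ annihilates $h$.

(b) The field $F_w=[g,f]$ cannot vanish on an open set, so the first assertion follows from (1). For the second, commutation gives $V_1h=0$, and (1) gives
$$
(Fh)V_1=(\eta_2-h\eta_1)F_w .
$$
If $dh\ne0$ somewhere, then $Fh\neq0$ on some open set by (a). There $F_w$ is a multiple of $V_1$. Hence $\partial_w(Fh)=0$ and $V_1(Fh)=-\eta_1F_wh=0$. So locally $Fh=\psi(h)$ with $\psi\ne0$, and the function $\int dh/\psi(h)$ contradicts (a).

(c) An ideal of $\mathbb C\{z,w\}$ stable under $f$ and $g$ is stable under $\mathfrak L_0$, and therefore under all partial derivatives. It is thus zero or the whole ring. Apply this to the ideals $(z_1,z_2)$ and $(\sigma)$. ∎

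*Proof of Theorem 1.* The listed forms admit the stated algebras, by [1] and Lemma 1. We prove the converse statements and then the non-equivalence.

**The elliptic case.** Take a box as in Lemma 2, relatively compact in the domain of all our fields. Suppose that $\delta\equiv0$ on $B$. By Lemma 2(b), on some open set we have $V_1\neq0$ and $V_2=hV_1$ with $h$ constant. Bracketing with $V_3$ gives $-V_1=h^2V_1$, which is impossible.

Let $U$ be a component of $\{z\in B:\delta\ne0\}$. By (3), all the $v_i$ annihilate $R=p^2+q^2$. Thus $dR=0$ wherever $R\ne0$, and $R$ is constant on $U\times J$. Since $V_1$ and $V_2$ commute, $V_i\delta=(\operatorname{div}V_i)\delta$ for $i=1,2$. Therefore
$$
|F\delta|\le C|\delta|\qquad\text{on }U\times J .
$$
By Gronwall's lemma, an integral curve of $\pm f$ in $B\times J$ that starts in $U\times J$ stays there. The same holds for $\pm g$. The Chow–Rashevskii theorem now gives $U=B$.

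Accessibility implies $R>0$, so we can write $p+iq=\sqrt R\,e^{i\theta}$. We have $v_1\theta=v_2\theta=0$ and $v_3\theta=1$. As $v_1,v_2,g$ form a frame, $\theta_w\neq0$. In the coordinates $(x/\sqrt R,\,y/\sqrt R,\,\theta)$ the system is $\Sigma_E$.

**Common part of (ii) and (iii).** Lemma 2(b) and analyticity give $\delta\not\equiv0$. So $x,y,p,q$ are meromorphic germs, which we complexify. By Lemma 2(a), neither $p$ nor $q$ vanishes identically. The $v_i$ form a frame generically and annihilate $p/q^\lambda$, which is therefore constant. After rescaling $v_1$,
$$
p=q^\lambda. \tag{5}
$$

Suppose first that $x$ and $y$ have no poles. Then $\delta(0)\ne0$ by (3), and we are in the situation of [1]. Choose $w$ to be a common first integral of $v_1,v_2$. Then $q=q(w)$ is analytic and non-constant. If $q(0)\ne0$, then $v_3q=q$ gives $q'(0)\ne0$, and we obtain $\Sigma_H$ or $\Sigma_P^1$. If $q(0)=0$, then $\lambda=2$ by (5). Normalising $q$ to $\pm w^k$ gives $\Sigma_P^{0,k}$.

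From now on, assume that there are poles. Lemma 2(c) gives the following rule for a meromorphic germ $h(z)$ and an irreducible $\sigma(z)$.

> $(*)$ If $h$ has a pole of order $b\geq1$ along $\sigma$, then $Fh$ has a pole of order exactly $b+1$. If $h$ has no pole along $\sigma$, neither has $Fh$.

Write $h=N_h/\prod\sigma_i^{b_i}$ in lowest terms and put $S_h=\prod\sigma_i$. The form
$$
\alpha_h=\prod\sigma_i^{b_i+1}\,dh=S_h\,dN_h-N_h\sum_i b_i\frac{S_h}{\sigma_i}\,d\sigma_i
$$
is holomorphic. With $\operatorname{ord}$ denoting the order of vanishing at the origin,
$$
\operatorname{ord}\alpha_h\ge\operatorname{ord}S_h+\operatorname{ord}N_h-1. \tag{6}
$$
If $h$ is real, $\operatorname{ord}S_h=1$, and $N_h$ is a unit, then $h=\pm t^{-b}$ for a real analytic coordinate function $t$.

**The hyperbolic case.** Since $pq=1$, rule $(*)$ shows that $x$ and $y$ have no common polar component. Along a pole of $y$ of order $b$, the form $dx\wedge dy$ thus has a pole of order at most $b+1$. The order is exactly $b+1$, because the contraction of this form with the holomorphic field $V_1$ is $dy$. The same holds along poles of $x$. By (3), the holomorphic form $\alpha_x\wedge\alpha_y$ then vanishes along no curve, so it is non-zero at the origin.

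Replacing $(v_1,v_2,v_3)$ by $(v_2,v_1,-v_3)$ if necessary, we may assume that $y$ has a pole. By (6), $y=\pm s^{-k}$ for some coordinate function $s$.

If $x$ had a pole too, then $x=\pm t^{-l}$, with $(s,t)$ coordinates on the plane. By (5), $(Fs)(Ft)$ would be a constant multiple of $s^{k+1}t^{l+1}$. Since $s\nmid Fs$ and $t\nmid Ft$, we would have $s\mid Ft$ and $t\mid Fs$. This gives $F(0,w)\equiv0$, contrary to Lemma 2(c).

Thus $(x,s)$ are coordinates and $(Fx)(Fs)=\mp s^{k+1}/k$. Since $s\nmid Fs$, the function $\omega=Fs$ is a unit. Adding a multiple of $v_1$ to $v_3$, we arrange that $x(0)=0$. Then $V_3=-x\partial_x-\frac1k s\partial_s$ vanishes at the origin. By (2), $v_3\omega=-\omega/k\ne0$, so $\omega_w(0)\ne0$. Taking $\log(\omega/\omega(0))$ as the new $w$ and rescaling $x$ and $s$, we obtain $\Sigma_H^{\infty,k}$.

**The parabolic case.** By (5) and $(*)$, the functions $x$ and $y$ have the same polar components. Write $S=S_x=S_y$. If $y$ has a pole of order $b$ along $\sigma$, then $x$ has one of order $2b+1$.

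The form $\frac{dx}x\wedge\frac{dy}y$ has at most a simple pole along $\sigma$. Its contraction with $V_3$ is $2\frac{dy}y-\frac{dx}x$, which has residue $1$. Hence $dx\wedge dy$ has a pole of order exactly $3b+2$, and
$$
\alpha_x\wedge\alpha_y=S\cdot(\text{unit})\,dz_1\wedge dz_2 .
$$
Comparing orders with (6), we get
$$
\operatorname{ord}S+\operatorname{ord}N_x+\operatorname{ord}N_y\le2. \tag{7}
$$

*(a) The numerator $N_x$ is a unit.* Otherwise (7) gives $y=\pm t^{-k}$ and $x=c\,t^{-2k-1}$, where $c(0)=0$. Since $dx\wedge dy=\mp kt^{-3k-2}dc\wedge dt$, the above formula for $\alpha_x\wedge\alpha_y$ shows that $(c,t)$ are coordinates. Equation (5) reads
$$
t\,Fc=\left(k^2Ft+(2k+1)c\right)Ft .
$$
As $t\nmid Ft$, there is an analytic $\beta$ with $k^2Ft+(2k+1)c=t\beta$ and $Fc=\beta\,Ft$. So $Ft$ and $Fc$ both vanish on $\{c=t=0\}$, contrary to Lemma 2(c).

*(b) Coordinates on the plane.* By (a), the functions
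$$
s=\frac{y^2}{x}=\frac{SN_y^2}{N_x},\qquad \rho=\frac{yq}{x}=\frac{N_y\,\alpha_y(F)}{N_x}
$$
are analytic. From (5) we obtain
$$
Fs=\rho(2-\rho),\qquad Fy/y=\rho/s. \tag{8}
$$
Let $y$ have a pole of order $k$ along $\sigma$. Then $ys^k$ has neither a zero nor a pole along $\sigma$. Therefore
$$
\frac{F(ys^k)}{ys^k}=\frac{\rho\,(2k+1-k\rho)}{s} \tag{9}
$$
has no pole along $\sigma$. By $(*)$ we have $\sigma\nmid\rho$, so $\rho=2+1/k$ on $\{\sigma=0\}$.

Now (8) gives $Fs(0)\ne0$, and so $\operatorname{ord}s=1$. Thus $\operatorname{ord}S=1$, and $N_y$ and $ys^k$ are units. Rescaling $(v_1,v_2)$ to $(\mu^2v_1,\mu v_2)$ with a suitable $\mu\neq0$, we can write $ys^k=e^r$ with $r(0)=0$. Since $V_3r=1$ and $V_3s=0$, the functions $(r,s)$ are coordinates.

*(c) The third coordinate.* Choose $w$ to be a first integral of $v_3$, so that $v_3=\partial_r$. Since $v_3\rho=0$, we have $\rho=\rho(s,w)$. The identities $v_2s=2s/y$ and $v_2\rho=\rho/y$ give
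$$
\rho_w\cdot v_2w=e^{-r}s^k(\rho-2s\rho_s).
$$
The right-hand side is $s^k$ times a unit. Hence $\rho_w$ is $s^m$ times a unit, for some $m\le k$. Moreover $m\ge1$, because $\rho$ is constant on $\{s=0\}$.

It follows that $\rho=\rho(s,0)+s^m\tilde w$, where $\tilde w$ can replace $w$ as a coordinate. We absorb into $\tilde w$ the terms of $\rho(s,0)$ of degree greater than $m$. Equations (8) and (9) then give $\Sigma_P^{\infty,k,m}(a)$.

Changing $a_m$ amounts to moving the base point along the $w$-axis. If $m=k$, the symmetry $v_2$ of Lemma 1 equals $(2+1/k)\partial_w$ on that axis. Its flow allows us to take $a_k=0$.

**Non-equivalence.** An equivalence maps one symmetry algebra onto the other and preserves the derived algebra $I$. So it preserves the order of $\delta$. This separates the new forms from those of [1], which are distinguished there, and it determines $k$.

Consider an equivalence between $\Sigma_P^{\infty,k,m}(a)$ and $\Sigma_P^{\infty,k,\tilde m}(\tilde a)$. In (4) the matrix $M$ must be diagonal, and (5) forces $M=\operatorname{diag}(\mu^2,\mu)$. Hence
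$$
\tilde s=s\,\frac{(1+c_2/y)^2}{1+c_1/x},\qquad \tilde\rho=\rho\,\frac{1+c_2/y}{1+c_1/x}.
$$
Both fractions are independent of $w$ and equal $1+O(s^k)$. Since $m$ is the order of $g\rho$ along $\{s=0\}$, we get $\tilde m=m$. Comparing $\rho$ and $\tilde\rho$ on the $s$-axis gives
$$
\sum_{i=1}^m(\tilde a_i-a_i)s^i=o(s^m)+O(s^k).
$$
Thus $\tilde a_i=a_i$ for all $i\le\min(m,k-1)$. ∎

Every germ in Theorem 1 is locally equivalent to $\Sigma_Q$ on a dense open set. For smooth systems even this fails. Let $\mathcal E$ be the set of even, real analytic Schwartz functions $\varepsilon$ on $\mathbb R$ that decrease strictly on $[0,\infty)$ and satisfy $\varepsilon(0)=2$ and $\varepsilon(1)=1$. This set is convex. It is infinite-dimensional, since it contains $2^{1-t^{2j}}$ for all $j\ge1$.

**Theorem 2** (Functional moduli). *Let $Q\in\{H,P\}$. There are smooth systems $\Sigma_Q^\varepsilon$ on $\mathbb R^3$, indexed by $\varepsilon\in\mathcal E$ and without equilibria, with the following properties.*

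*(i) The germ of $\Sigma_Q^\varepsilon$ at the origin is strongly accessible, and its symmetry algebra is isomorphic to $\mathfrak L_Q$.*

*(ii) No germ of $\Sigma_Q^\varepsilon$, at any point, is feedback equivalent to a germ of a null-form.*

*(iii) If $\varepsilon\neq\tilde\varepsilon$, then no germ of $\Sigma_Q^\varepsilon$ is feedback equivalent to a germ of $\Sigma_Q^{\tilde\varepsilon}$.*

*Proof.* Take $(n,\lambda_-)=(2,-1)$ for $Q=H$ and $(n,\lambda_-)=(3,2)$ for $Q=P$. In both cases take $\lambda_+=1$. For $\pm s>0$, put
$$
\varphi=|s|^n\exp\left(-\frac{\lambda_\pm}{(n-1)s^{n-1}}\right),\qquad \gamma=\frac{\varphi'}{\varphi}=\frac ns+\frac{\lambda_\pm}{s^n},\qquad \tau=w-e^r\gamma .
$$
Define
$$
\Sigma_Q^\varepsilon:\qquad \dot s=e^r(1+\varepsilon(\tau)),\qquad \dot r=w+e^r\gamma\,\varepsilon(\tau),\qquad \dot w=u .
$$
Near any point of $\{s=0\}$ we have $|\tau|\ge c|s|^{-n}$ with $c>0$. All derivatives of $\tau$ and $\gamma$ grow at most like powers of $1/|s|$. So the terms containing $\varepsilon$ extend smoothly and are flat along $\{s=0\}$. There the system has the same jets as $\dot s=e^r$, $\dot r=w$, $\dot w=u$, and it is therefore strongly accessible. Also, $\dot s>0$ everywhere.

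The unperturbed system is feedback linearisable and has the classical symmetries (cf. [8])
$$
v_h=h\,\partial_s+h'\partial_r+e^rh''\partial_w,\qquad h=h(s).
$$
Let $\varphi_\pm$ equal $\varphi$ for $\pm s>0$ and vanish elsewhere. Both functions are smooth, because $\lambda_\pm/s^{n-1}>0$ for $\pm s>0$. Put
$$
v_1=v_{\varphi_-},\qquad v_2=v_{\varphi_+},\qquad v_3=v_{-s^n}.
$$

On the half-space $\pm s>0$, use the coordinates $Y=-s^n/(\lambda_\pm\varphi)$, $Z=r-\log\varphi$, and $\tau$. Note that $Y'=1/\varphi$. With $A=1+\varepsilon$, the system becomes
$$
\dot Y=e^ZA(\tau),\qquad \dot Z=\tau,\qquad \dot\tau=\tilde u. \tag{10}
$$
In these coordinates $v_{\varphi_\pm}=\partial_Y$ and $v_3=\lambda_\pm(Y\partial_Y+\partial_Z)$, which are symmetries of (10). By continuity, $v_1,v_2,v_3$ are symmetries on $\mathbb R^3$. They satisfy the relations of $\mathfrak L_Q$.

We claim that (10) has no further local symmetries. Write $F=AW_1+\tau W_2$, where $W_1=e^Z\partial_Y$ and $W_2=\partial_Z$. Given a symmetry, let $[V,W_j]=\sum_iK_{ij}W_i$. Eliminating $\eta$ from (1), we get
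$$
K_{11}A+K_{12}\tau=A'\,(K_{21}A+K_{22}\tau).
$$
For fixed $(Y,Z)$ this holds on an interval of values of $\tau$, hence for all $\tau$ by analyticity. Letting $\tau\to\infty$ gives $K_{11}=K_{12}=0$, and then $K_{21}=K_{22}=0$. Thus $\eta=0$ and $V$ commutes with $W_1,W_2$. So $V$ is a constant combination of $\partial_Y$ and $Y\partial_Y+\partial_Z$, as claimed.

The local symmetry algebra therefore has dimension two on a dense set, which proves (ii). A symmetry near the origin equals $c_\pm v_{\varphi_\pm}+d_\pm v_3$ on $\pm s>0$. Smoothness of its $\partial_s$-component forces $d_+=d_-$, which proves (i).

For (iii), restrict an equivalence to an open set where both systems have the form (10). It covers a diffeomorphism of the planes. Let $M$ be the matrix of its differential at a point, in the frames $W_1,W_2$. Then
$$
M_{11}A(\tau)+M_{12}\tau=\tilde A\big(M_{21}A(\tau)+M_{22}\tau\big)
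$$
on an interval, and hence on $\mathbb R$. Boundedness gives $M_{12}=0$, so $M_{22}\ne0$. Letting $\tau\to\infty$ gives $M_{11}=1$. Setting $\tau=0$ gives $M_{21}=0$, and setting $\tau=1$ gives $M_{22}=\pm1$. Thus $\varepsilon=\tilde\varepsilon$. ∎

The elliptic algebra does not need analyticity, but it does need accessibility.

**Proposition 1.** *Fix $k\ge1$. For $a\in(0,\pi)\times\mathbb R^{k-1}$, let $\psi=a_0+a_1s+\dots+a_{k-1}s^{k-1}+s^kw$. The analytic germs at the origin*
$$
\dot r=s^k\sin\psi,\qquad \dot s=-\tfrac1ks^{k+1}\cos\psi,\qquad \dot w=u,
$$
*which are not accessible, have symmetry algebra isomorphic to $\mathfrak L_E$. Each feedback class contains at most two members of this $k$-parameter family.*

*Proof.* The surface $\{s=0\}$ is invariant. Outside it, the functions $x+iy=s^{-k}e^{ir}$ and $\theta=r+\psi$ bring the system to the form $\Sigma_E$. The symmetries of $\Sigma_E$ become $v_3=\partial_r$ and
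$$
v_1+iv_2=e^{ir}\left(-\tfrac1ks^{k+1}\partial_s+is^k\partial_r+\left(\tfrac1ks\psi_s-i\right)\partial_w\right).
$$
They are analytic, and there are no others by the argument of Lemma 1.

For an equivalence of two such germs, the matrix $M$ in (4) is a similarity. It is orthogonal because $|\mathbf p|=|\tilde{\mathbf p}|=1$. We have $|\mathbf x|=|s|^{-k}$ and $\cos\psi=s^k\langle\mathbf x,\mathbf p\rangle$. So, for $s>0$,
$$
\tilde s=\pm s\,(1+O(s^k)),\qquad \cos\tilde\psi=(\pm1)^k\cos\psi+O(s^k).
$$
Since $\tilde a_0\in(0,\pi)$, the sign and $a$ determine $\tilde a$. ∎

The last result shows that the extra analytic germs come from a real resonance.

**Proposition 2.** *Let $\Lambda$ be invertible and not scalar. The strongly accessible germs that admit $\mathfrak L_\Lambda$ analytically form a single feedback class if and only if $\Lambda$ does not have two distinct real eigenvalues with rational ratio.*

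*Proof.* One such germ is $\dot{\mathbf x}=e^{w\Lambda}\mathbf b$, $\dot w=u$, where $\mathbf b$ is a cyclic vector of $\Lambda$. Its class does not depend on $\mathbf b$, because the centraliser of $\Lambda$ is transitive on cyclic vectors. We call it the model.

Assume that $\Lambda$ has no such pair of eigenvalues, and take any germ as in the statement. Purely imaginary eigenvalues are covered by Theorem 1(i). In the other cases, $\mathbf x$ and $\mathbf p$ are meromorphic as before. In a suitable complex Jordan basis, (3) gives
$$
\frac{dp}p=\lambda\frac{dq}q\quad\text{with }\lambda\notin\mathbb Q,\qquad\text{or}\qquad d\!\left(\frac pq\right)=\frac{dq}q .
$$
Taking residues shows that $q$ is a unit and $p$ is holomorphic. By $(*)$, $\mathbf x$ has no poles, so $\delta(0)\ne0$. Return to the real basis and let $w$ be a common first integral of $v_1,v_2$. Then $v_3w=\eta(w)$ and $\eta\,\mathbf p'=\Lambda\mathbf p$. Since $\mathbf p(0)\neq0$, we can normalise $\eta$ to $1$. Thus $\mathbf p=e^{w\Lambda}\mathbf b$, and $\mathbf b$ is cyclic by Lemma 2(a).

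Conversely, let the eigenvalues be real and distinct, with ratio $\lambda=\pm n/d$ for integers $n\geq1$ and $d\ge2$. If $\lambda>0$, the system $\dot x=w^n$, $\dot y=w^d$, $\dot w=u$ is strongly accessible and admits $\mathfrak L_\Lambda$. Unlike the model, it has an equilibrium. If $\lambda<0$, the system $\dot r=s^ne^{\lambda w}$, $\dot s=e^w$, $\dot w=u$ has the symmetries
$$
\partial_r,\qquad s^d\partial_s+d\,s^{d-1}\partial_w,\qquad \lambda r\partial_r-\tfrac1{d-1}(s\partial_s+\partial_w).
$$
The fields $g,\operatorname{ad}_gf,\operatorname{ad}_g^2f$ are independent exactly where $s\ne0$. So the germ at the origin is strongly accessible, as in Lemma 1. It is not equivalent to the model, for which these three fields are independent everywhere. ∎

## 3. Conclusions

For the elliptic null-form, the transversality condition of [1] can be replaced by strong accessibility, but it cannot simply be omitted. For the hyperbolic and parabolic null-forms that replacement fails. Theorem 1 lists all the exceptions with analytic data, and Theorem 2 shows that no list with finitely many real parameters in each form can cover the smooth ones. These results concern points where the symmetry algebra is not transitive, so they do not address the problem posed in [1] about generic points.

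**Problem.** Classify the analytic germs with symmetry algebra $\mathfrak L_Q$ without any accessibility assumption. By Proposition 1, the answer involves arbitrarily many moduli even for $Q=E$.
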